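# How Noise and a Few Targeted Features Can Disrupt Any Classifier, and Why Robust Collective Decisions Need $\log^* n$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can withstand large random perturbations and still be defeated by a small perturbation chosen without seeing its input. We determine how much an attacker must add to random noise to achieve this. For any labelling of $n$ independent features, over any alphabets and with any number of classes, the label can be erased by overwriting part of a sparse random set of features together with a number of targeted features that does not depend on $n$. It follows that one fixed patch of $O(n\log\log n/\log n)$ features reduces any classifier to nearly the accuracy of a constant guess. This order is optimal. Stability to random noise lowers the required size to $n^{1-c}$. Because the number of targeted features is bounded, the attack can also be iterated against decisions reached over several rounds. We deduce that every full-information protocol for collective coin flipping or leader election which tolerates a constant fraction of corrupted participants needs $\log^* n-O(1)$ rounds, however long its messages are. This matches the protocols of Russell and Zuckerman and of Feige up to an additive constant.

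## 1. Introduction

An adversarial attack is *universal* when a single modification disrupts a model on a large share of its inputs [2, 3]. Sutton et al. [1] made such attacks part of their *paradox of apparent stability*, in which an accurate classifier ignores large random noise but yields to small, shared perturbations. Their universality theorems require a decision surface which is a hyperplane or a controlled Lipschitz deformation of one. They leave open other norms, other input domains, and problems in which many classes meet.

Behind these questions lies a more basic one: how far apart are random noise and a successful attack, when nothing is assumed about the decision rule? We answer this for data with independent features, measuring an attack by the number of features it overwrites. There are four findings.

- **Erasure.** Correlated noise on a sparse random set of features, together with a bounded number of targeted features, hides any label from every classifier (Theorem 2).
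- **Universality.** Every classifier is defeated by one patch of size $O(n\log\log n/\log n)$, and some classifiers resist all patches of smaller order (Theorems 3 and 7).
- **Apparent stability.** A classifier which tolerates random corruption of a constant fraction of its features is defeated by a patch of polynomially smaller size (Theorem 4).
- **Interaction.** Letting $n$ sources reach a binary decision over several rounds gives no protection against a small constant fraction of them, unless there are $\log^*n-O(1)$ rounds (Theorem 5 and Corollary 6).

The last finding settles a long-standing problem in the full-information model of Ben-Or and Linial [4]. Protocols with $\log^*n+O(1)$ rounds tolerate any fixed fraction below one half of corrupted participants [5, 6]. Lower bounds of order $\log^* n$ were known only for short messages [7, 8, 11]. For unrestricted messages, even one round was ruled out only recently [9, 10], and we know of no earlier result ruling out two.

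Section 2 fixes notation, and Section 3 illustrates the attack on simple classifiers. The main results are in Section 4, and Section 5 shows that the patch sizes are sharp. Section 6 discusses earlier work, and Section 7 concludes. The theorems are proved in the appendices.

## 2. Notation

- $\mathcal P=\mathcal P_1\otimes\dots\otimes\mathcal P_n$ is a product probability measure on a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ of standard Borel spaces. All functions are measurable, and $[n]=\{1,\dots,n\}$.
- A *patch* $v$ is a set $\operatorname{supp}v\subset[n]$ with a value for each feature in it. Its size is $|v|=|\operatorname{supp}v|$. The point $x\circ v$ is $x$ with these values written over it.
- $\operatorname{Ber}(t)$ is the law of a subset of $[n]$ containing each element independently with probability $t$.
- $x^R$ is $x$ with the features in $R$ resampled from their marginals. We write $x^\delta$ when $R\sim\operatorname{Ber}(\delta)$.
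- $\|\cdot\|$ is a Euclidean or $L^2$ norm, and $\|\cdot\|_1$ is the $\ell^1$ norm.
- $\exp^{(r)}$ is the $r$-fold iterated exponential. The number of logarithms needed to bring $n$ to at most $1$ is $\log^*n$.
- $C$ and $c$ are positive absolute constants which may change between occurrences.

## 3. The ingredients of the attack demonstrated on simple classifiers

We first explain why we overwrite features. Let $X$ be uniform on $[0,1]^n$, and classify by the sign of $\sum_i\cos 2\pi x_i$. Adding a fixed vector $s$ changes this sum by a centred variable of variance $\sum_i(1-\cos2\pi s_i)\le2\pi^2\|s\|^2$. The sum itself is asymptotically normal with variance $n/2$. Every shift with $\|s\|=o(\sqrt n)$ therefore changes a vanishing fraction of labels. Thus the additive universality in [1] fails for general classifiers on the cube.

Four labels illustrate what an attack by overwriting has to contain.

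- The parity of $n$ fair bits is destroyed by ordinary noise.
- Their majority survives weak ordinary noise. It is disrupted by noise whose values share a small random bias.
- A label determined by the first feature requires that feature to be targeted.
- For features uniform on $[n^2]$, consider whether two of them coincide. No individual feature matters much, yet the label is disrupted by planting a few coincidences.

These mechanisms suffice in general, once the bias at one feature is allowed to be a polynomial in the noise placed elsewhere.

## 4. The essence of universal attacks

### 4.1. Noise and a bounded number of targeted features erase any label

**Definition 1 (Almost untargeted patches).** A random patch $V$ is a *$(t,K)$-patch* if it can be coupled with two independent random sets $R\sim\operatorname{Ber}(t)$ and $J$ so that $\operatorname{supp}V\subset R\cup J$ and $\mathbb E|J|\le K$.

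Random patches are always drawn independently of the input and of any resampling. A mixture of $(t,K)$-patches is again a $(t,K)$-patch.

**Theorem 2 (Every label can be erased).** *Let $\delta,t,\epsilon\in(0,\frac12]$, and put*
$$D=\lceil2\delta^{-1}\log(2/\epsilon)\rceil,\qquad K=(D/t)^{CD}.$$
*Let $X\sim\mathcal P$, and let $p:\mathcal X\to\mathbb R^k$ satisfy $\mathbb Ep(X)=0$ and $\mathbb E\|p(X)\|^2\le1$. There is a $(t,K)$-patch $V$ such that*
$$\big|\mathbb E\langle p(X),F(X^\delta\circ V)\rangle\big|\le\epsilon$$
*for every $F:\mathcal X\to\mathbb R^k$ with $\sup_x\|F(x)\|_1\le1$.*

Here $p$ plays the part of a centred label and $F$ that of a classifier. The number $K$ does not depend on $n$, on the alphabets, or on $k$. The classifier may be chosen with full knowledge of the law of $V$.

The proof occupies Appendices A and B. Resampling removes the components of $p$ of degree above $D$. Each remaining component splits into three parts. The first is hidden by planting boundedly many points, and the second by correlated noise. The third factors through components of at most half the degree and is handled by induction.

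### 4.2. Every classifier has a small universal patch

The bounded density assumption below is the product-space counterpart of the SmAC condition used in [1].

**Theorem 3 (Universal patches are inevitable).** *Let $n\ge16$ and $\epsilon\in(0,\frac12]$. Let $(X,\ell)$ be a random point and label, where $\ell\in[k]$ and $X$ has density at most $A$ with respect to $\mathcal P$. There is a random patch $V$ with*
$$|V|\le C\log(2A/\epsilon)\,\frac{n\log\log n}{\log n}$$
*such that every classifier $f$ satisfies*
$$P(f(X\circ V)=\ell)\le\max_aP(\ell=a)+\epsilon .$$
*In particular, for each $f$ some fixed patch of this size achieves the same bound.*

A constant classifier has accuracy $\max_aP(\ell=a)$ under any attack, so this baseline is optimal. The law of $V$ depends only on the data distribution, so adversarial training cannot remove the vulnerability. The proof is in Appendix C.

### 4.3. Apparent stability makes universal attacks cheaper

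**Theorem 4 (The paradox for arbitrary classifiers).** *Let $\delta,\epsilon\in(0,\frac12]$ and $X\sim\mathcal P$. Suppose that $f:\mathcal X\to[k]$ satisfies $P(f(X^\delta)\ne f(X))\le\eta$. There is a patch $v$ with*
$$|v|\le C(\delta,\epsilon)\,n^{1-c\delta/\log(1/\epsilon)}$$
*such that $P(f(X\circ v)=f(X))\le\max_aP(f(X)=a)+\eta+\epsilon$.*

In [1], stability and universal vulnerability coexist in a particular model. Theorem 4, also proved in Appendix C, shows that for independent features the first forces the second.

### 4.4. Interaction gives no protection before $\log^*n$ rounds

A defender might replace a single evaluation by a discussion, in which $n$ sources report repeatedly and earlier reports determine whose later reports count.

Formally, consider an *$r$-round protocol*. In each round, every source broadcasts a message from a finite set of arbitrary size. Given the earlier rounds, the messages are independent, with laws that may depend on those rounds. The outcome, in $\{0,1\}$, is a function of all the messages.

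An attacker fixes a coalition $B\subset[n]$ in advance. In each round it sees the messages from outside $B$ and then chooses those from $B$. Let $\operatorname{val}(B,b)$ be the largest probability with which it can obtain the outcome $b$. This is the full-information model of collective coin flipping [4, 7].

**Theorem 5 (Short protocols can be controlled).** *Let $\epsilon\in(0,\frac12]$ and $r\ge1$. Every $r$-round protocol has an outcome $b$ and a coalition $B$ with*
$$|B|\le\epsilon n+\exp^{(r)}(\epsilon^{-C})\qquad\text{and}\qquad\operatorname{val}(B,b)\ge1-\epsilon .$$

The proof, in Appendix D, treats the set of sources that must be targeted in later rounds as a label of the first round. The number of such labels grows with $n$, so it is essential that $K$ in Theorem 2 does not depend on $k$.

Call a protocol *$(\beta,\epsilon)$-resilient* if $\operatorname{val}(B,b)<1-\epsilon$ for both outcomes $b$ and all $|B|\le\beta n$.

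**Corollary 6 (The number of rounds needed for resilience).** *Fix $\beta,\epsilon\in(0,\frac12)$. Every $(\beta,\epsilon)$-resilient protocol has at least $\log^*n-C(\beta,\epsilon)$ rounds. The same holds for protocols which, against every coalition of size at most $\beta n$, elect a leader outside the coalition with probability at least $\epsilon$.*

Indeed, apply Theorem 5 with $\epsilon'=\min(\beta,\epsilon)/2$. If $r\le\log^*n-C(\beta,\epsilon)$, then $\exp^{(r)}(\epsilon'^{-C})\le\beta n/2$, so the protocol is not resilient. For the second statement, letting the leader toss a fair coin gives a $(\beta,\epsilon/3)$-resilient protocol with one more round.

For each $\beta<\frac12$ there are $\epsilon>0$ and $(\beta,\epsilon)$-resilient protocols with $\log^*n+O(1)$ rounds [5, 6]. The optimal number of rounds is therefore $\log^*n\pm O(1)$.

## 5. Random polynomial classifiers resist smaller patches

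The bounds of Sections 4.2 and 4.3 are sharp even for fair bits. The following result is proved in Appendix E.

**Theorem 7 (Smaller patches do not suffice).** *Let $X$ be uniform on $\{-1,1\}^n$ and let $\epsilon\in(0,\frac12]$. There is $a=a(\epsilon)>0$ with the following properties.*

1. *For large $n$, some balanced binary classifier has $P(f(X\circ v)\ne f(X))\le\epsilon$ for all patches with $|v|\le an\log\log n/(3\log n)$.*
2. *For each integer $d\ge2$ and large $n$, some balanced binary classifier has $P(f(X^{a/d})\ne f(X))\le\epsilon$, and has $P(f(X\circ v)\ne f(X))\le\epsilon$ for all patches with $|v|\le n^{1-2/d}$.*

The first statement, with $\ell=f(X)$, matches the dependence on $n$ in Theorem 3. The second shows that the saving in the exponent in Theorem 4 has the right order in $\delta$.

## 6. Discussion and relation to prior work

### 6.1. Universal adversarial perturbations

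Concentration of measure produces adversarial examples for arbitrary classifiers [15, 16], but these depend on the input. The theories of universal perturbations in [1, 13, 14] impose geometric conditions on the decision regions. Theorem 3 imposes none. Blanc and Valiant [17] show that oblivious and adaptive corruption are equivalent when the defender may subsample its data. Our observer keeps every feature.

### 6.2. Collective coin flipping

Kahn, Kalai and Linial [12] showed that $O(n/\log n)$ participants can control one round of fair bits. Russell, Saks and Zuckerman [7] obtained a lower bound of $(\frac12-o(1))\log^*n$ rounds for short messages. Filmus et al. [11] treated arbitrarily biased bits. Chattopadhyay et al. [8] reached $\log^*n-O(1)$ when messages in round $i$ have at most $(\log^{(i)}n)^{0.99}$ bits, where $\log^{(i)}$ is the iterated logarithm.

The arguments for short messages rely on steering towards a prescribed event, which can be impossible over large alphabets [11, Example 1.3]. For a single round over arbitrary alphabets, Chattopadhyay and Gurumukhani [9] found controlling coalitions of size $O(n/\sqrt{\log n})$, and Friedgut [10] improved this to $O(n/\log n)$. Those bounds are stronger than the case $r=1$ of Theorem 5, whose contribution is for $r\ge2$.

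### 6.3. Origins of the techniques

Dividing a coalition into a random part and a small targeted part comes from [7, 8]. Decompositions of polynomials into regular and low-rank parts appear in [18, 19, 20]. The quantities controlled in Lemma 9 are the contraction norms familiar from normal approximation on Poisson space [21]. Inequality (7) is modelled on the operator form of weak monotonicity of quantum entropy [22]. The use of fourth moments for many small classes follows the idea of global hypercontractivity [23].

## 7. Conclusion

For independent features, a universal attack needs only suitably correlated sparse noise and a bounded number of targeted features. This determines the worst-case size of universal patches and the number of rounds needed for a resilient collective decision.

The results are asymptotic. Our patches need not be spatially contiguous, and we give no efficient algorithm for finding them. Such an algorithm, and extensions to strongly dependent features, are left open.

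## Appendix A. Erasing tensors on Poisson space

### A.1. Setting

Let $\Omega$ be a finite set with a positive measure $\mu$. A *configuration* is an element of $\mathbb N_0^\Omega$, and $e_y$ is the configuration with one point at $y$. Under $\operatorname{Poi}(\mu)$ the counts are independent Poisson variables with means $\mu(y)$.

A random configuration $\xi$ is a *$(t,K)$-noise* if, under some coupling, $\xi\le\Pi'+\zeta$, where $\Pi'\sim\operatorname{Poi}(t\mu)$ and $\zeta$ are independent and $\zeta$ has at most $K$ points in expectation. The parameters add under independent sums.

A *tensor of order $d$* is an element $T\in L^2(\mu^d;\mathcal K)$, where $\mathcal K$ is a finite-dimensional Euclidean space. Its arguments are called *legs*. Its *rank* is the dimension of the span of its values. The average over permutations of its legs is $\operatorname{Sym}T$.

For $S\subset[d]$, let $T^S$ be $T$ regarded as a tensor with legs $S$ and values in $L^2(\mu^{[d]\setminus S};\mathcal K)$. We also regard $T^S$ as an operator from that space to $L^2(\mu^S)$, and denote its Schatten $q$-norm by $\|T\|_{S,q}$. Put
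$$\rho_S(T)=T^S(T^S)^*,\qquad m_S(T)(x_S)=\|T^S(x_S)\|^2,$$
so that $m_\emptyset(T)=\|T\|^2$. The operator $\rho_S(T)$ acts on the legs $S$ of any tensor.

Let $\nabla_yg(\xi)=g(\xi+e_y)-g(\xi)$. Then $\nabla^dg(\xi)$ is a symmetric tensor of order $d$. Define
$$[T]_\xi=\sup_g\big|\mathbb E\langle T,\nabla^dg(\xi)\rangle\big|,$$
where the supremum is over *test functions* $g:\mathbb N_0^\Omega\to\mathcal K$ with $\|\nabla^jg\|\le1$ everywhere for $0\le j\le d+1$. This quantity has four elementary properties.

- **(P1)** It is a seminorm, and $[T]_\xi=[\operatorname{Sym}T]_\xi\le\|T\|$.
- **(P2)** Adding an independent configuration to $\xi$ cannot increase it, since translates of test functions are test functions.
- **(P3)** $[T]_\xi\le[T^S]_\xi$, since $\nabla^{d-|S|}g$ is a test function for $T^S$.
- **(P4)** $[MT]_\xi\le\|M\|_{\rm op}[T]_\xi$ for a linear map $M$ on the values, by testing with $M^*g/\|M\|_{\rm op}$.

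By (P4), a tensor of rank at most $k$ may be taken to be $\mathbb R^k$-valued, and the seminorm of a direct sum bounds that of each summand.

Let $Z\sim\operatorname{Poi}(t\mu)$, and let $z=(Z-t\mu)/\sqrt t$, viewed as a signed measure. Poisson integration by parts gives, for deterministic $\phi$ and bounded $\Psi$,
$$\mathbb E\Big\langle\int\phi\,dz,\Psi(Z)\Big\rangle=\sqrt t\,\mathbb E\int\langle\phi(y),\nabla_y\Psi(Z)\rangle\,d\mu(y).\tag{1}$$
The variables $z(y)$ are independent and centred, with variance $\mu(y)$ and fourth cumulant $\mu(y)/t$. Hence $\mathbb E\|\int\phi\,dz\|^2=\|\phi\|^2$, and for vector-valued $Q$,
$$\mathbb E\Big\|\iint Q\,dz\,dz\Big\|^2\le\Big\|\int Q(y,y)\,d\mu\Big\|^2+2\|Q\|^2+\frac1t\int\|Q(y,y)\|^2d\mu.\tag{2}$$
Taking $Q=\phi\otimes\phi$ gives $\mathbb E\|\int\phi\,dz\|^4\le3\|\phi\|^4+t^{-1}\int\|\phi(y)\|^4d\mu$.

Let $H$ be obtained from $T$ by integrating the legs in $I$ against independent copies of $z$. Applying the last inequality one leg at a time shows that, for $J$ disjoint from $I$,
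$$\mathbb E\int m_J(H)^2\le\sum_{I'\subset I}3^{|I\setminus I'|}\,t^{-|I'|}\int m_{J\cup I'}(T)^2.\tag{3}$$

### A.2. Concentrated parts are erased by planting

**Lemma 8.** *Let $T$ have order $d$ and $\|T\|\le\Gamma$, and let $\theta,\eta>0$. Let $T'$ equal $T$ at points where $m_J(T)(x_J)\le\theta$ for all nonempty $J$, and equal zero elsewhere. Then:*

1. *$m_J(T')\le\theta$ for all nonempty $J$.*
2. *$\|T'\|_{S,4}\le\|T\|_{S,4}+2^{d/2}\theta^{1/4}\Gamma^{1/2}$ for all $S$.*
3. *Some $(0,C^d\Gamma^4\theta^{-1}\eta^{-2})$-noise $\xi$ has $[T-T']_\xi\le\eta$.*

*Proof.* The first claim follows from the definition. Write $m_J=m_J(T)$.

For the second, let $T^\circ$ be obtained by imposing only the conditions with $J\subset S$ or $J\cap S=\emptyset$. This multiplies $T^S$ by projections on both sides, so $\|T^\circ\|_{S,4}\le\|T\|_{S,4}$. Pointwise,
$$\|(T^\circ-T')(x)\|\le\sum_J\|T(x)\|\,\mathbb I\{m_J>\theta,\ m_{J\cap S}\le\theta,\ m_{J\setminus S}\le\theta\},$$
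where $J$ runs over the sets meeting both $S$ and its complement.

Apply Cauchy–Schwarz in the legs outside $J$. The contribution of $J$ to the operator norm of $(T^\circ-T')^S$ is then at most the operator norm of the kernel
$$\theta^{-1/2}\,m_J\,\mathbb I\{m_{J\cap S}\le\theta,\ m_{J\setminus S}\le\theta\}$$
in the variables $(x_{J\cap S},x_{J\setminus S})$. Its row and column integrals are at most $\sqrt\theta$, so Schur's test bounds its norm by $\sqrt\theta$. Thus $(T^\circ-T')^S$ has operator norm at most $2^d\sqrt\theta$ and Hilbert–Schmidt norm at most $\Gamma$. The square of its Schatten $4$-norm is at most the product of these two bounds.

For the third claim, put $\Omega_J=\{m_J>\theta\}$, so that $\mu^J(\Omega_J)\le\Gamma^2/\theta$. Split $T-T'=\sum_{J\ne\emptyset}T_J$ into disjointly supported parts, with $T_J$ supported on $\{x_J\in\Omega_J\}$.

For each pair $\emptyset\ne I\subset J$, take an independent Poisson process on $\Omega_J$ with intensity $L\mu^J$. Each of its points $x$ contributes $e_{x,I}=\sum_{i\in I}e_{x_i}$ to $\xi$. We have
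$$\nabla^{|J|}_xg(\xi)=\sum_{\emptyset\ne I\subset J}(-1)^{|J\setminus I|}\big(g(\xi+e_{x,I})-g(\xi)\big).$$
Apply (1) to the process indexed by $(I,J)$. It bounds the expected pairing of $(T_J)^J$ with the corresponding term by $\Gamma/\sqrt L$. By (P3), $[T-T']_\xi\le4^d\Gamma/\sqrt L$. Choose $L=16^d\Gamma^2/\eta^2$. The expected number of points is at most $d\,4^dL\Gamma^2/\theta$. ∎

### A.3. Flat parts are erased by correlated noise

**Lemma 9.** *Let $t,\eta\in(0,1]$, and let $G$ be an $\mathbb R^k$-valued tensor of order $d\ge1$ with*
$$\|G\|\le1/\eta,\qquad\|G\|_{S,4}^4\le\eta^4/k\quad\text{for all }\emptyset\ne S\subset[d-1].\tag{4}$$
*Some $((d+1)t,\,C^dk^2\eta^{-16})$-noise $\xi$ has $[G]_\xi\le(C/t)^{2d}\eta$.*

*Proof.* Apply Lemma 8 with $\Gamma=1/\eta$ and $\theta=\eta^{10}/k^2$. By (P1) and (P2), it suffices to find a $((d+1)t,0)$-noise for the truncated tensor, which we again call $G$. It satisfies $\|G\|_{S,4}^4\le\tau:=C^d\eta^4/k$ for the sets in (4), and $\int m_J(G)^2\le\theta/\eta^2$ for all nonempty $J$. Put
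$$\lambda=\sqrt k/\eta,\qquad\kappa=(4/t)^{d/2}\eta^4/k.$$

*The noise.* Take independent $z^0\sim N(0,I_k)$ and $Z^1,\dots,Z^{d-1}\sim\operatorname{Poi}(t\mu)$. Let $z^i=(Z^i-t\mu)/\sqrt t$ and $Z=\sum_iZ^i$. Writing $z^i$ in a leg means integrating that leg against it. Define
$$h=\lambda\langle z^0,G(z^1,\dots,z^{d-1},\cdot)\rangle\in L^2(\mu),$$
and let $\bar h$ be $h$ clipped to $[-t,t]$. Set $\xi=Z+W$, where conditionally $W\sim\operatorname{Poi}((t+\bar h)\mu)$. We can realise $W$ by thinning an independent $\operatorname{Poi}(2t\mu)$ configuration, so $\xi$ is a $((d+1)t,0)$-noise.

Let $J\neq\emptyset$. Suppose $H$ is obtained from $G$ by inserting $z^i$ in some legs $i\in[d-1]\setminus J$, and possibly pairing the value with $z^0$. The Gaussian pairing costs a factor of at most $3$ in fourth moments, so (3) gives
$$\mathbb E\int m_J(H)^2\le3(3+1/t)^{d-1}\theta/\eta^2\le\kappa^2.\tag{5}$$

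Fix a test function $g$. For $u:\Omega\to[-t,t]$, let $\tilde g(Z,u)$ be the mean of $g(Z+W)$ over $W\sim\operatorname{Poi}((t+u)\mu)$. The $L^2(\mu)$-gradient of $\tilde g$ in $u$ is $\nabla\tilde g$, and $\|\nabla^j\tilde g\|\le1$ for $j\le d+1$.

For $0\le i\le d-1$, let $G_i$ be $G$ with $z^{i+1},\dots,z^{d-1}$ inserted in their legs, and put
$$a_i=\mathbb E\langle G_i,\nabla^{i+1}\tilde g(Z,\bar h)\rangle.$$
We must bound $a_{d-1}=\mathbb E\langle G,\nabla^dg(\xi)\rangle$.

*The first term.* Gaussian integration by parts gives
$$\mathbb E\langle z^0,\tilde g(Z,\bar h)\rangle=\lambda\,\mathbb E\langle\mathbb I\{|h|<t\}G_0,\nabla\tilde g(Z,\bar h)\rangle.$$
The left side has modulus at most $\sqrt k$. By (5),
$$\mathbb E\|\mathbb I\{|h|\ge t\}G_0\|^2\le t^{-2}\,\mathbb E\int h(y)^2\|G_0(y)\|^2d\mu\le\lambda^2\kappa^2/t^2.$$
Hence $|a_0|\le\eta+\lambda\kappa/t$.

*From $a_{i-1}$ to $a_i$.* Let $\phi(y)$ be $G_i$ with leg $i$ set to $y$. Then $G_{i-1}=\int\phi\,dz^i$, and $\phi$ depends only on $z^{i+1},\dots,z^{d-1}$. Adding $e_y$ to $Z^i$ changes $h$ by
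$$\Delta_y=\lambda t^{-1/2}\langle z^0,G(z^1,\dots,z^{i-1},y,z^{i+1},\dots,z^{d-1},\cdot)\rangle.$$
It changes $\bar h$ by some $\bar\Delta_y$, and pointwise
$$|\bar\Delta_y|\le|\Delta_y|,\qquad|\bar\Delta_y-\Delta_y|\le|\Delta_y|\,(|h|+|\Delta_y|)/t.$$
Write $\Psi=\nabla^i\tilde g$. By (1),
$$t^{-1/2}a_{i-1}=\mathbb E\int\big\langle\phi(y),\Psi(Z+e_y,\bar h+\bar\Delta_y)-\Psi(Z,\bar h)\big\rangle\,d\mu(y).$$
By Taylor's theorem in the second argument, the difference equals
$$\nabla_y\Psi+\nabla\Psi[\Delta_y]+\nabla\Psi[\bar\Delta_y-\Delta_y]+\nabla_y\nabla\Psi[\bar\Delta_y]+r_y.$$
Here all terms are evaluated at $(Z,\bar h)$, square brackets denote pairing one leg with a function, and $\|r_y\|\le\|\Delta_y\|^2$.

The first term contributes exactly $a_i$. For the last three we use Cauchy–Schwarz, the bound $\mathbb E\int\|\phi(y)\|^2d\mu\le\eta^{-2}$, and (5) with $J=\{d\}$, $\{i,d\}$ or $\{i\}$. Their contributions are at most, respectively,
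$$\frac1\eta\Big(\mathbb E\int\|\bar\Delta_y-\Delta_y\|^2d\mu\Big)^{1/2}\le\frac{2\lambda^2\kappa}{\eta t^2},$$
$$\Big(\mathbb E\int\|\phi(y)\|^2\|\Delta_y\|^2d\mu\Big)^{1/2}\le\frac{\lambda\kappa}{\sqrt t},\qquad\frac1\eta\Big(\mathbb E\int\|\Delta_y\|^4d\mu\Big)^{1/2}\le\frac{\lambda^2\kappa}{\eta t}.$$

The second term contributes at most $\mathbb E\|\int\phi(y)\otimes\Delta_y\,d\mu\|$. Averaging first over $z^0,\dots,z^{i-1}$ gives
$$\mathbb E\Big\|\int\phi(y)\otimes\Delta_y\,d\mu\Big\|^2=\frac{\lambda^2}t\,\mathbb E\Big\|\int\phi(y)\otimes\phi(y)\,d\mu\Big\|^2.$$
Apply (2) in each of the legs $i+1,\dots,d-1$. Call a leg traced, free or diagonal according to which of the three terms of (2) is chosen.

- A choice with no diagonal leg yields $\|G\|_{S,4}^4\le\tau$, where $S$ consists of $i$ and the traced legs. The coefficients of these choices sum to at most $3^d$.
- A choice with a nonempty set $J$ of diagonal legs yields at most $\int m_J(G)^2$. These coefficients sum to at most $(3+1/t)^d$.

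The second term therefore contributes at most $\lambda t^{-1/2}(3^d\tau+\kappa^2)^{1/2}$.

Now $\lambda\sqrt\tau\le C^d\eta$ and $\lambda\kappa\le\lambda^2\kappa/\eta=(4/t)^{d/2}\eta$. We obtain
$$|a_0|\le C^dt^{-d/2-1}\eta,\qquad|a_i|\le t^{-1/2}|a_{i-1}|+C^dt^{-d/2-2}\eta.$$
Iterating gives $|a_{d-1}|\le C^dt^{-d-1}\eta$, which proves the lemma. ∎

### A.4. A decomposition which halves the order

Let $\mathcal S_0$ be the family of *small* sets, those $S\subset[d]$ with $1\le|S|\le d/2$.

**Lemma 10.** *Let $T$ be a symmetric $\mathbb R^k$-valued tensor of order $d\ge2$ with $\|T\|\le1$, and let $\eta\in(0,1]$. Then*
$$T=\operatorname{Sym}\Big(G+\sum_{S\in\mathcal S_0}L_S\Big)+\mathcal R,$$
*where all tensors are $\mathbb R^k$-valued, $G$ satisfies (4), and*
$$\|\mathcal R\|\le C^d\eta,\qquad\|L_S\|\le C^d,\qquad\operatorname{rank}(L_S)^S\le3(2d)^dk\eta^{-12}.$$

*Proof.* **Step 1: a minimisation problem.** Let $\mathcal S$ consist of the small sets and all nonempty subsets of $[d-1]$. Both $\mathcal S$ and $\mathcal S_0$ are closed under taking nonempty subsets. Put
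$$w=2(2d)^dk\eta^{-4},\qquad w_S=w(2d)^{-|S|}.$$
For a number $\Lambda$ chosen in Step 4, let $\mathcal Q$ be the compact convex set of tensors $\operatorname{Sym}\sum_{S\in\mathcal S_0}L_S$ with
$$\|L_S\|\le\Lambda,\qquad\|L_S\|_{S,4/3}\le2\Lambda w^{1/4}/\eta.$$
Choose $G$ and $Q\in\mathcal Q$ to minimise
$$\frac12\|T-\operatorname{Sym}G-Q\|^2+\frac{\eta^2}2\|G\|^2+\frac14\sum_{S\in\mathcal S}w_S\|G\|_{S,4}^4.$$
The minimum is at most $\frac12$. Hence $\|G\|\le1/\eta$ and $w_S\|G\|^4_{S,4}\le2$, which gives (4). By strict convexity in $G$, the tensor $G$ is invariant under permutations of $[d-1]$.

Write $\rho_S=\rho_S(G)$ and $B_S=w_S\rho_SG$. The residual $\mathcal R=T-\operatorname{Sym}G-Q$ is symmetric, and optimality in $G$ says that
$$\mathcal R=\eta^2G+\sum_{S\in\mathcal S}B_S.\tag{6}$$
Note that $\langle G,B_S\rangle\ge0$ and $\|\eta^2G\|\le\eta$. Put
$$r=\Big\|\sum_{S\in\mathcal S}B_S\Big\|,\qquad\beta=\max_{S\in\mathcal S_0}\|B_S\|.$$

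**Step 2: the terms $B_S$ do not cancel.** Say that $S$ and $S'$ *cross* if $U=S\setminus S'$, $U'=S'\setminus S$ and $S\cap S'$ are all nonempty. For crossing sets and any two tensors $H,H'$,
$$\langle\rho_S(H)H,\rho_{S'}(H')H'\rangle^2\le\langle\rho_U(H)H',\rho_{S'}(H')H'\rangle\,\langle\rho_S(H)H,\rho_{U'}(H')H\rangle.\tag{7}$$
To prove this, write $\rho_S(H)=\sum_iu_iu_i^*$ and $\rho_{S'}(H')=\sum_jv_jv_j^*$. Put $c_i=u_i^*H$ and $c_j'=v_j^*H'$. The inner product on the left is
$$\sum_{i,j}\langle u_i\otimes c_i,v_j\otimes c'_j\rangle=\sum_{i,j}\langle u_i\cdot_Uc'_j,\ v_j\cdot_{U'}c_i\rangle,$$
where $\cdot_U$ is contraction over the legs $U$. The sums $\sum_{i,j}\|u_i\cdot_Uc'_j\|^2$ and $\sum_{i,j}\|v_j\cdot_{U'}c_i\|^2$ are the two factors on the right of (7). So (7) follows from Cauchy–Schwarz.

If $S$ and $S'$ are disjoint, then $\rho_S$ and $\rho_{S'}$ are commuting positive operators, so $\langle B_S,B_{S'}\rangle\ge0$. If $S\subset S'$, then $\langle\rho_SG,\rho_{S'}G\rangle=\operatorname{tr}((\rho_S\otimes I)\rho_{S'}^2)\ge0$. If they cross, (7) and the choice of weights give
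$$|\langle B_S,B_{S'}\rangle|\le\tfrac12(2d)^{-|S\cap S'|}\big(\langle B_U,B_{S'}\rangle+\langle B_S,B_{U'}\rangle\big).$$
Let $\mathcal F$ be $\mathcal S_0$ or $\mathcal S$, and sum this over the crossing pairs in $\mathcal F\times\mathcal S$. The pairs appearing on the right are disjoint pairs in $\mathcal F\times\mathcal S$. Each receives total coefficient at most $(1+\frac1{2d})^d-1<1$. Consequently
$$\Big\langle\sum_{S\in\mathcal F}B_S,\sum_{S\in\mathcal S}B_S\Big\rangle\ge\sum_{S\in\mathcal F}\|B_S\|^2.\tag{8}$$
In particular, $\|B_S\|\le r$ for every $S\in\mathcal S$.

**Step 3: the small sets control the residual.** We claim that
$$\|\mathcal R\|\le C_1^d(\beta+\eta)\tag{9}$$
for an absolute constant $C_1$. By (6), we may assume $r>0$.

For $d/2<|S|<d$, a *copy at $S$* is a tensor $w_S\rho_S(H)H$, where $H$ is $G$ with its legs permuted so that the original leg $d$ lies outside $S$. A copy is a permutation of some $B_{S_1}$ with $S_1\subset[d-1]$ and $|S_1|=|S|$.

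Let $H,H'$ be permutations of $G$ and let $U$ be small. Since $\|B_U\|^2=w_U^2\operatorname{tr}\rho_U^3$, Hölder's inequality for traces gives
$$\|w_U\rho_U(H)H'\|^2=w_U^2\operatorname{tr}\big(\rho_U(H)^2\rho_U(H')\big)\le\beta^2.$$
Two sets of size above $d/2$ which are not nested must cross, and both their differences are small. The weights decrease with the size of the set. So (7) shows that *copies at non-nested sets have inner product at most $\beta r$ in modulus*.

Fix $s$ with $d/2<s<d$. Let $\Sigma_s$ be the sum of $B_S$ over the $s$-subsets of $[d-1]$, and let $b$ be the common norm of these terms. Let $\widehat\Sigma$ be a sum of copies, one at each $s$-subset of $[d]$ containing $d$. It has $N=\binom{d-1}{s-1}\ge\binom{d-1}s$ terms. Put
$$\omega=4^d(\beta+\eta)r,\qquad y=(Nb^2+\omega)^{1/2}.$$
The bound on inner products gives $\|\Sigma_s\|\le y$ and $\|\widehat\Sigma\|\le y$.

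We estimate $\langle\widehat\Sigma,\mathcal R\rangle$ in two ways. As $\mathcal R$ is symmetric, it equals $N\langle B_S,\mathcal R\rangle$ for any $s$-subset $S$ of $[d-1]$. Expand $\mathcal R$ using (6). The term $B_S$ contributes $b^2$. The term $\eta^2G$ and the other sets nested with $S$ contribute nonnegatively. Every remaining set contributes at least $-\beta r$. Hence
$$\langle\widehat\Sigma,\mathcal R\rangle\ge Nb^2-\omega.$$
On the other hand, an $s$-set containing $d$ is not nested with any subset of $[d-1]$ of size at least $s$. Writing $\Sigma_{<s}=\sum_{d/2<s'<s}\Sigma_{s'}$ and expanding again gives
$$\langle\widehat\Sigma,\mathcal R\rangle\le y\|\Sigma_{<s}\|+\omega.$$
Together these give $y^2\le y\|\Sigma_{<s}\|+3\omega$. Since $y\ge\sqrt\omega$, we get $\|\Sigma_s\|\le\|\Sigma_{<s}\|+3\sqrt\omega$. Induction on $s$ yields $\|\sum_s\Sigma_s\|\le3\cdot2^d\sqrt\omega$, and therefore
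$$r\le2^d\beta+3\cdot4^d\sqrt{(\beta+\eta)r}.$$
This implies $r\le C^d(\beta+\eta)$, and (9) follows from (6).

**Step 4: the residual is small.** Take $\Lambda=3C_1^d$, and suppose that $\beta\ge\eta$. We have $\|B_S\|_{S,4/3}=w_S\|G\|_{S,4}^3\le2w^{1/4}$. Thus
$$Q'=\frac\Lambda\beta\operatorname{Sym}\sum_{S\in\mathcal S_0}B_S$$
belongs to $\mathcal Q$. By (6) and (8), $\langle\mathcal R,Q'\rangle\ge\Lambda\beta$. However, optimality in $Q$ and (9) give
$$\langle\mathcal R,Q'\rangle\le\langle\mathcal R,Q\rangle=\langle\mathcal R,T\rangle-\|\mathcal R\|^2-\langle\mathcal R,G\rangle\le\|\mathcal R\|\le2C_1^d\beta.$$
This is a contradiction. Hence $\beta<\eta$ and $\|\mathcal R\|\le2C_1^d\eta$.

Finally, write $Q=\operatorname{Sym}\sum_SL_S$ as in the definition of $\mathcal Q$. Keep only the largest $k'=\lceil w\eta^{-8}\rceil$ singular values of each $(L_S)^S$. The discarded part has norm at most $k'^{-1/4}\|L_S\|_{S,4/3}\le2\Lambda\eta$. Moving these parts into $\mathcal R$ completes the proof. ∎

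### A.5. Erasing all tensors of bounded order and rank

**Lemma 11.** *Let $t,\epsilon\in(0,\frac12]$. For $1\le d\le D$, let $T_d$ have order $d$, norm at most $1$ and rank at most $k$. There is a $(t,K)$-noise $\xi$ with $[T_d]_\xi\le\epsilon$ for all $d$, where*
$$K=k^2(2D/t)^{CD}\epsilon^{-C\log(2D)}.$$

*Proof.* Put $t_0=t/(2D^2)$, and keep this value fixed throughout the following recursion on $(D,k,\epsilon)$.

Let $\eta=\epsilon(t_0/C)^{2D}$ with $C$ large. If $D=1$, Lemma 9 applies directly. Otherwise, for each $d\in(D/2,D]$, decompose $\operatorname{Sym}T_d$ by Lemma 10 into parts $G_d$, $L_{d,S}$ and $\mathcal R_d$. Lemma 9 supplies a $((d+1)t_0,C^Dk^2\eta^{-16})$-noise $\xi_d$ with $[G_d]_{\xi_d}+\|\mathcal R_d\|\le\epsilon/2$.

For $s\le D/2$, form the direct sum of values
$$T'_s=T_s\oplus\bigoplus_{d,\ |S|=s}(L_{d,S})^S.$$
It has norm at most $C^D$ and rank at most $k'=(CD)^Dk\eta^{-12}$. Apply the recursion to the tensors $C^{-D}T'_s$ with parameters $(\lfloor D/2\rfloor,k',\epsilon(4C)^{-D})$. Let $\xi$ be the independent sum of the resulting noise and all the $\xi_d$.

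By (P1)–(P4), $[T_s]_\xi\le4^{-D}\epsilon$ for $s\le D/2$. For $d>D/2$ we get $[T_d]_\xi\le\epsilon/2+2^D4^{-D}\epsilon\le\epsilon$.

Lemma 9 is used once for each order, so the total Poisson rate is $t_0\sum_{d\le D}(d+1)\le t$. There are at most $\log_2(2D)$ levels, with maximal orders $D_j\le2^{-j}D$. At level $j$ the accuracy is at least $\epsilon C^{-D}$, so
$$\log(1/\eta_j)\le\log(1/\epsilon)+CD+2D_j\log(C/t_0).$$
It follows that
$$\sum_j\big(D_j\log(CD_j)+\log(1/\eta_j)\big)\le CD\log(2D/t)+C\log(2D)\log(1/\epsilon).$$
Up to a constant factor, this bounds $\log(k_j/k)$ at every level. Summing the costs $D_jC^{D_j}k_j^2\eta_j^{-16}$ gives the stated $K$. ∎

## Appendix B. Proof of Theorem 2

### B.1. The Poisson version

**Lemma 12.** *Let $\delta,t,\epsilon,D,K$ be as in Theorem 2. Let $\Pi\sim\operatorname{Poi}(\mu)$ and $\Pi_0\sim\operatorname{Poi}(\frac\delta{1-\delta}\mu)$ be independent. Suppose that $p(\Pi)\in\mathbb R^k$ is centred and $\mathbb E\|p(\Pi)\|^2\le1$. There is an independent $(t,K)$-noise $\xi$ such that*
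$$|\mathbb E\langle p(\Pi),F(\Pi+\Pi_0+\xi)\rangle|\le\epsilon$$
*whenever $\sup\|F\|_1\le1$.*

*Proof.* We use the Fock space isometry [24]. For square-integrable functions $u,u'$ of a Poisson process with intensity $\nu$, it states that
$$\mathbb E\langle u,u'\rangle=\sum_{d\ge0}\frac1{d!}\langle\mathbb E\nabla^du,\mathbb E\nabla^du'\rangle_{L^2(\nu^d)}.$$
Put $T_d=\mathbb E\nabla^dp(\Pi)/\sqrt{d!}$, so that $\sum_d\|T_d\|^2\le1$. For a fixed configuration $\xi$, put $g(\xi)=\mathbb EF(\Pi+\Pi_0+\xi)$. The isometries for $\Pi$ and for $\Pi+\Pi_0$ give
$$\mathbb E\langle p(\Pi),F(\Pi+\Pi_0+\xi)\rangle=\sum_{d\ge1}\frac{\langle T_d,\nabla^dg(\xi)\rangle}{\sqrt{d!}},\qquad\sum_{d\ge0}\frac{\|\nabla^dg(\xi)\|^2}{(1-\delta)^d\,d!}\le1.$$
The terms with $d>D$ therefore total at most $(1-\delta)^{D/2}\le\epsilon/2$ in modulus. Also, $g/\sqrt{(d+1)!}$ is a test function for tensors of order $d$.

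Let $\eta=\epsilon/(12D^2)$ and $\theta=\eta^4(4D)^{-3D}$. For $d\le D$, write $T_d=H_d+U_d$, where $H_d$ keeps those of the $k$ components whose squared norm exceeds $\theta$. Then $H_d$ has rank at most $1/\theta$. Let $U_d'$ be the truncation of $U_d$ from Lemma 8.

Lemmas 8 and 11 provide a noise $\xi$, not depending on $F$, with $[H_d]_\xi\le\eta$ and $[U_d-U'_d]_\xi\le\eta$ for all $d\le D$. Since $\log(1/\epsilon)\le D$, it is a $(t,(D/t)^{CD})$-noise.

It remains to treat $U'_d$. Write $\Pi$ as a sum of $d$ independent $\operatorname{Poi}(\mu/d)$ configurations, with normalised versions $z^1,\dots,z^d$. Applying (1) to each gives, for fixed $\xi$,
$$\langle U'_d,\nabla^dg(\xi)\rangle=d^{d/2}\,\mathbb E\langle U'_d(z^1,\dots,z^d),F(\Pi+\Pi_0+\xi)\rangle.$$
Every component $U'_{d,a}$ has $m_J(U'_{d,a})\le\theta$ for all $J$, including $J=\emptyset$. Hence $\sum_a\int m_J(U'_{d,a})^2\le\theta$. Using $\|F\|_1\le1$ and then (3),
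$$|\langle U'_d,\nabla^dg(\xi)\rangle|\le d^{d/2}\Big(\sum_a\mathbb E\,U'_{d,a}(z^1,\dots,z^d)^4\Big)^{1/4}\le d^{d/2}\big((3+d)^d\theta\big)^{1/4}\le\eta.$$
After averaging over $\xi$, the terms with $d\le D$ total at most $D(2\sqrt{D+1}+1)\eta\le\epsilon/2$. ∎

### B.2. From Poisson processes to patches

Replacing $\epsilon$ by $\epsilon/3$ changes only the constant in $K$. It is therefore enough to prove Theorem 2 with the bound $3\epsilon$.

Suppose first that the alphabets are finite, and discard letters of probability zero. For each feature $i$, take an independent unit-rate Poisson process on $(0,\infty)$. Give its points independent letters from $\mathcal P_i$. Independently colour each point *noise* with probability $\delta$, and *data* otherwise.

Let $X_i$ be the letter of the first data point. Let $Y_i$ and $\tau_i$ be the letter and time of the first point of either colour. Then $(X,Y)$ has the law of $(X,X^\delta)$ and is independent of $\tau=(\tau_i)$.

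For a large integer $M$, discard the points after time $M$ and replace each time $u$ by its *slot* $\lceil Mu\rceil$. The data and noise points become configurations $\Pi$ and $\Pi_0$ as in Lemma 12, on
$$\Omega=\{(i,x,s):i\in[n],\ x\in\mathcal X_i,\ s\in[M^2]\},\qquad\mu(i,x,s)=(1-\delta)\mathcal P_i(x)/M.$$
For a configuration, let $\operatorname{first}(\cdot)\in\mathcal X$ record a letter in the earliest occupied slot of each feature. Ties and empty features are resolved by a fixed rule.

Let $\xi$ be given by Lemma 12 for the function $\mathbb E[p(X)\mid\Pi]$. Since $(X,\Pi)$ is independent of $(\Pi_0,\xi)$, every admissible $F$ satisfies
$$|\mathbb E\langle p(X),F(\operatorname{first}(\Pi+\Pi_0+\xi))\rangle|\le\epsilon.$$

Let $V$ write $\operatorname{first}(\xi)_i$ on feature $i$ exactly when $\xi$ has a point of that feature in a slot before that of $\tau_i$. This patch depends only on $(\xi,\tau)$, so it is independent of $(X,Y)$.

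We have $Y\circ V=\operatorname{first}(\Pi+\Pi_0+\xi)$ unless one of the following occurs for some $i$:

- $\tau_i>M$;
- the first two points of feature $i$ share a slot;
- $\tau_i$ lies in the earliest slot occupied by $\xi$ at feature $i$.

These events have total probability at most $n(e^{-M}+2/M)$. For large $M$, Cauchy–Schwarz gives $|\mathbb E\langle p(X),F(Y\circ V)\rangle|\le2\epsilon$.

To check the support, write $\xi\le\Pi'+\zeta$ as in the definition of a noise. Let $J$ be the set of features occurring in $\zeta$, so that $\mathbb E|J|\le K$. Let $R$ be the set of features $i$ at which $\Pi'$ has a point in a slot before that of $\tau_i$. The events $i\in R$ are independent of each other and of $J$. Each has probability at most $t\,\mathbb E\tau_i=t$. Enlarging $R$ independently to have law $\operatorname{Ber}(t)$ shows that $V$ is a $(t,K)$-patch.

For general alphabets, choose finite partitions of the $\mathcal X_i$ such that the conditional expectation $p'$ of $p$ given the cells has $\|p-p'\|\le\epsilon$. Apply the finite case to $p'$. Lift the patch by sampling each written value from $\mathcal P_i$ conditioned on its cell. In $\mathbb E\langle p'(X),F(X^\delta\circ V)\rangle$ we may replace $F$ by its average on each product of cells, so this quantity has modulus at most $2\epsilon$. Replacing $p'$ by $p$ costs at most $\epsilon$. ∎

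## Appendix C. Proofs of Theorems 3 and 4

### C.1. Proof of Theorem 3

Put $\delta=C_0\log(2A/\epsilon)\log\log n/\log n$, where $C_0$ is a large constant. If $\delta>\frac15$, overwrite every feature with a fixed value. Otherwise $n$ is large and $\epsilon\ge n^{-1/4}$.

Let $\pi_a=P(\ell=a)$, and let $h_a$ be the density of $P(X\in\cdot\,,\ell=a)$ with respect to $\mathcal P$. Since $\sum_ah_a\le A$, we have $\sum_a\int h_a^2\,d\mathcal P\le A$. Apply Theorem 2 to $p_a=(h_a-\pi_a)/\sqrt A$, with $t=\delta$ and accuracy $\epsilon/(2\sqrt A)$.

Resampling followed by the resulting patch is itself a random patch $V$, independent of the input. Taking $F_a=\mathbb I\{f=a\}$ gives
$$P(f(X\circ V)=\ell)=\sum_a\int h_a(x)\,P(f(x\circ V)=a)\,d\mathcal P(x)\le\max_a\pi_a+\frac\epsilon2.$$
Here $1/t\le D\le6\log n/(C_0\log\log n)$, so $K\le\sqrt n$ when $C_0$ is large. The Chernoff and Markov inequalities give
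$$P(|V|>5\delta n)\le e^{-c\delta n}+K/(\delta n)\le\epsilon/2.$$
Replace $V$ by the empty patch on this event. ∎

### C.2. Proof of Theorem 4

Let $\pi_a=P(f(X)=a)$. Apply Theorem 2 to $p_a=\mathbb I\{f=a\}-\pi_a$, with accuracy $\epsilon/2$ and $t=\frac12n^{-1/(2CD)}$, where $C\ge1$ is the constant of that theorem. Then $K=(2D)^{CD}\sqrt n$, and
$$P\big(f(X^\delta\circ V)=f(X^\delta)\big)\le P\big(f(X^\delta\circ V)=f(X)\big)+\eta\le\max_a\pi_a+\eta+\frac\epsilon2.$$
The point $X^\delta$ has law $\mathcal P$. Replace $V$ by the empty patch when $|V|>2(tn+K)/\epsilon$, an event of probability at most $\epsilon/2$. Some realisation of $V$ then has the required properties. ∎

## Appendix D. Proof of Theorem 5

### D.1. A patch which makes the label forget the input

**Lemma 13.** *Let $\delta,t,\eta\in(0,\frac12]$, and let $K$ be given by Theorem 2 with accuracy $\eta$. Suppose $\sup\|F\|_1\le1$. There is a $(t,K)$-patch $V$ such that, for independent $X\sim\mathcal P$ and $R_0\sim\operatorname{Ber}(\delta)$, the point $Y=X^{R_0}\circ V$ satisfies*
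$$\mathbb E\big\|\mathbb E[F(Y)\mid X,R_0]-\mathbb EF(Y)\big\|^2\le2\eta.$$

*Proof.* Work in $L^2(\mathcal P;\mathbb R^k)$. Let $P_R$ be the orthogonal projection which averages over the features in $R$, and put $\mathcal N=\mathbb EP_{R_0}$. Let $u_V$ be the function $x\mapsto\mathbb EF(x\circ V)$ minus its mean, so that $\|u_V\|\le1$.

As $V$ ranges over $(t,K)$-patches, the centred functions $\mathcal Nu_V$ form a convex set. Suppose that its distance from the origin exceeds $\eta$. Let $p$ be the unit vector towards the nearest point of its closure. Then $p$ is centred and $\langle p,\mathcal Nu_V\rangle>\eta$ for all $V$, contradicting Theorem 2.

Hence $\|\mathcal Nu_V\|\le2\eta$ for some $V$. The quantity in the lemma equals $\mathbb E\|P_{R_0}u_V\|^2=\langle u_V,\mathcal Nu_V\rangle\le2\eta$. ∎

### D.2. Induction on the number of rounds

Put $\gamma_j=2^{-j}\epsilon^2/8$ and $\sigma_r=\gamma_1+\dots+\gamma_r$. We prove the following for a sequence with $K_0=1$ and
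$$1\le K_r\le\exp\big((K_{r-1}/\gamma_r)^{C_2}\big),\tag{10}$$
where $C_2\ge1$ is absolute.

**Claim.** *Every $r$-round protocol has an outcome $b$ and a fixed set $J$ with $|J|\le K_r$ such that*
$$\mathbb E\operatorname{val}(R\cup J,b)\ge1-4\sigma_r\qquad\text{for }R\sim\operatorname{Ber}(3\sigma_r).$$

A protocol with no rounds has a constant outcome, so the claim holds for $r=0$. Let $r\ge1$, and abbreviate $K=K_{r-1}$ and $\gamma=\gamma_r$. Each vector $x$ of first-round messages leaves an $(r-1)$-round protocol. Let $b(x)$ and $J(x)$ be given by the claim for that protocol.

*Choosing the outcome and the targets.* Put
$$F(x)=\frac{(b(x),\mathbb I_{J(x)})}{K+1}\in\mathbb R^{n+1},\qquad m=\lceil4\gamma^{-K-1}\rceil,\qquad\alpha=\frac\gamma{m^2K}.$$
Apply Lemma 13 to the law of the first round, with
$$\delta=\gamma,\qquad t=\gamma/m,\qquad\eta=\frac{\gamma\alpha^2}{2(K+1)^2}.$$
This gives a $(t,K')$-patch $V$ and a random point $Y=X^{R_0}\circ V$. Both $\log(1/\eta)$ and $\log(1/t)$ are at most $CK\log(1/\gamma)$. Hence $\log K'\le(K/\gamma)^C$.

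Call $(X,R_0)$ *good* if conditioning on it changes the probability of each of the events $\{b(Y)=1\}$ and $\{j\in J(Y)\}$, $j\in[n]$, by at most $\alpha$. By Lemma 13 and Markov's inequality, $(X,R_0)$ is good with probability at least $1-\gamma$.

Let $b$ be a most likely value of $b(Y)$, and set
$$J^*=\{j:P(j\in J(Y))>\alpha\}.$$
Then $|J^*|\le K/\alpha$.

*Finding a usable first round.* Construct $Y_1,\dots,Y_m$ from the same $(X,R_0)$. Use independent resampled values and independent copies $(V_l,R_l,J_l)$ of $V$ and its two sets from Definition 1. Put $I_l=J(Y_l)\setminus J^*$.

Condition on a good $(X,R_0)$. The points $Y_l$ are then independent. Each source lies in $I_l$ with probability at most $2\alpha$, and $|I_l|\le K$. The sets $I_l$ are therefore pairwise disjoint, except with probability at most $\binom m2\,2K\alpha\le\gamma$.

Take an independent $R'\sim\operatorname{Ber}(\gamma)$. Call $l$ *usable* if $b(Y_l)=b$ and $I_l\subset R'$. Given points $Y_l$ for which the $I_l$ are disjoint, the events $I_l\subset R'$ are independent, each with probability at least $\gamma^K$. Also, $b(Y_l)=b$ has conditional probability at least $\frac12-\alpha\ge\frac14$. So the conditional probability that the $I_l$ are disjoint and no index is usable is at most
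$$\mathbb E\Big[\prod_{l=1}^m\big(1-\gamma^K\mathbb I\{b(Y_l)=b\}\big)\,\Big|\,X,R_0\Big]\le(1-\gamma^K/4)^m\le\gamma.$$
Overall, a usable index exists with probability at least $1-3\gamma$.

*The attack.* Take an independent $R''\sim\operatorname{Ber}(3\sigma_{r-1})$. Let $B=R\cup J$, where
$$R=R''\cup R'\cup R_0\cup R_1\cup\dots\cup R_m,\qquad J=J^*\cup J_1\cup\dots\cup J_m.$$
All the auxiliary randomness is independent of $X$, so the attacker can draw it before the protocol starts.

In the first round the attacker observes the messages from outside $B$ and simulates honest messages for $B$. This gives it $X$. Every $Y_l$ agrees with $X$ outside $B$, so it can make the first round equal to $Y_l$ for the least usable $l$, when there is one.

In that case $b(Y_l)=b$ and $B\supset R''\cup J(Y_l)$. The set $R''$ is independent of everything used to select $Y_l$. The value is monotone in the coalition, so the induction hypothesis shows that optimal play thereafter yields $b$ with probability at least $1-4\sigma_{r-1}$. Hence
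$$\mathbb E\operatorname{val}(R\cup J,b)\ge1-4\sigma_{r-1}-3\gamma.$$

The set $R$ is independent of $J$, and can be enlarged to have law $\operatorname{Ber}(3\sigma_r)$. Put $K_r=K/\alpha+mK'/\gamma$, which satisfies (10). By Markov's inequality, $|J|>K_r$ with probability at most $\gamma$. Some realisation of $J$ with $|J|\le K_r$ therefore satisfies the claim.

### D.3. Completing the proof

Let $M_r=6C_2(K_r/\gamma_{r+1})^{C_2}$ and $L=(K_{r-1}/\gamma_r)^{C_2}$. By (10) and $\gamma_{r+1}=\gamma_r/2$,
$$M_r\le6C_2\,2^{C_2}L\,e^{C_2L}\le e^{6C_2L}=e^{M_{r-1}}.$$
Since $M_0\le\epsilon^{-C}$, it follows that $K_r\le\exp^{(r)}(\epsilon^{-C})$.

Finally, $\sigma_r\le\epsilon^2/8$. For $b$, $J$ and $R$ as in the claim, Markov's inequality gives
$$P(|R|>\epsilon n)\le3\epsilon/8,\qquad P\big(\operatorname{val}(R\cup J,b)<1-\epsilon\big)\le\epsilon/2.$$
Some realisation of $R$ avoids both events, and $B=R\cup J$ proves the theorem. ∎

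## Appendix E. Proof of Theorem 7

Put $a=\epsilon^3/1024$ and $u=\epsilon/8$. Take $d$ disjoint blocks $x^1,\dots,x^d$ of $m=\lfloor n/d\rfloor$ features. Let $T\in(\mathbb R^m)^{\otimes d}$ have independent standard Gaussian entries, and let $f$ be the sign of
$$H(x)=m^{-d/2}\langle T,x^1\otimes\dots\otimes x^d\rangle.$$
Almost surely $H$ has no zeros on the cube. Negating the first block then shows that $f$ is balanced.

Let $v$ be a patch of size at most $s$, with $s_j$ features in block $j$. Put $N_v(T)=\|H(X\circ v)-H(X)\|$, where the norm is in $L^2$ with respect to $X$. Then
$$\mathbb E_TN_v^2=2-2\prod_j(1-s_j/m)\le2s/m.$$
The blocks of $X\circ v$ are independent, and the second moment matrix of block $j$ has operator norm at most $1+s_j$. Thus $N_v$ is a seminorm in $T$ with Lipschitz constant at most
$$L=2\Big(\frac{d+s}{dm}\Big)^{d/2}.$$
An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $yL$ with probability at most $e^{-y^2/2}$ [25]. There are $3^n$ patches. With probability at least $1-3^ne^{-2n}$, all those of size at most $s$ therefore satisfy
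$$N_v\le\sqrt{2s/m}+2L\sqrt n.\tag{11}$$

For the first statement, take $d=\lceil2\log n/\log\log n\rceil$ and $s=am$. For large $n$ we have $s\ge an\log\log n/(3\log n)$ and $L\le2d^{-d/2}=n^{-1+o(1)}$. For the second, take $s=n^{1-2/d}$, so that $L=O_d(1/n)$. In both cases, (11) gives $N_v^2\le8a$ for large $n$.

For each fixed $x$, $H(x)$ is a standard Gaussian variable, so $\mathbb E_TP_X(|H(X)|\le u)\le u$. Also,
$$\mathbb E_T\|H(X^{a/d})-H(X)\|^2=2-2(1-a/d)^d\le2a.$$
By Markov's inequality, some $T$ satisfies (11) together with
$$P_X(|H(X)|\le u)\le4u,\qquad\|H(X^{a/d})-H(X)\|^2\le8a.$$
A perturbation can change the label only if $|H(X)|\le u$ or it changes $H$ by more than $u$. For each of the patches above, and for the resampling, this has probability at most $4u+8a/u^2=\epsilon$. ∎
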